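# Lagrangian Equilibrium Propagation at finite nudging: echoes are not gradients, and exactly $d$ unknowns make them so

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) on static inputs has a guarantee that holds at finite nudging: its update is the exact gradient of a surrogate cost. Lagrangian EP (LEP) extends EP to trajectories. Pourcel, Basu, Ernoult and Gilra showed that one choice of boundary conditions, equivalent to Hamiltonian echo learning, avoids both a boundary value solver and intractable boundary residuals. Their analysis takes the nudge to zero. We ask what an echo descends when the nudge is finite.

In general there is no such objective. On a linear network of three oscillators, the echo rule and each of its higher-order finite-difference variants have an attracting periodic orbit at every small nonzero nudge. We then determine the exact cost of a repair. For $d$ degrees of freedom, every nontrivial contrastive protocol with finitely many runs and $r<d$ implicitly determined numbers can be made to follow an arbitrary vector field in $d-r+1$ parameters. Conversely, $d$ such numbers make a two-run echo an exact gradient. They can be carried from one update to the next, which gives a training loop with a convergence guarantee and no inner solver.

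## 1 Introduction

**Learning with a finite nudge.** EP [2] trains a physical system by contrasting a free state with a state nudged by the cost. The contrast gives the gradient as the nudging strength $\beta$ tends to zero. Hardware cannot take this limit, because the contrast must stay measurable. Static EP tolerates this well: at finite $\beta$ it is still gradient descent, on a surrogate close to the cost [3, 4]. Training therefore has a Lyapunov function.

**Echo learning and its limitations.** For time-varying signals, Pourcel, Basu, Ernoult and Gilra [1] showed that boundary conditions decide whether LEP is practical. Fixing both endpoints, as also considered in [9], requires a boundary value solver. Fixing the initial state leaves costly residuals. Their Parametric Final Value Problem (PFVP) has neither defect, and it is equivalent to Recurrent Hamiltonian Echo Learning (RHEL) [5, 6]. To our knowledge, all exactness results for echoes, including the recent extensions [7, 8], concern $\beta\to0$. This leaves a first question:

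> *At finite nudging, is the echo update the gradient of anything?*

**The role of the solver.** The PFVP differs from static EP in that it never solves an implicit equation. If the guarantee is lost, one may try to recover it with more echoes or better nudges. This leads to a second question:

> *How much of the boundary value problem must be kept for the update to remain a gradient?*

Our contributions are as follows.

- We identify the curl of the PFVP update with the symplectic area swept by the endpoint of the echo. We prove that it produces limit cycles in a linear network at arbitrarily small nudges (Section 3).
- We prove that every nontrivial protocol with fewer than $d$ unknowns fails to be a gradient, whatever its finite number of runs, its nudges and its weights (Section 4).
- We introduce *recoil* boundary conditions, which match this bound for every number of unknowns from $0$ to $d$. They give a convergent algorithm with two runs per update. A symmetric version has bias $O(\beta^2)$, for which centered RHEL uses three runs (Section 5).

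## 2 Preliminaries and problem formulation

### 2.1 The learning problem

The position $s_t\in\mathbb R^d$, $t\in[0,T]$, obeys the Euler–Lagrange equation of

$$L_b=L_0(s,\dot s,\theta,t)+b\,c(s,y_t),$$

where $b$ is the nudge and $y_t$ is the target. The dependence on $t$ carries the input $x_t$ and, for the dissipative systems of [1], a factor $e^{\zeta t}$. We write $p=\partial_{\dot s}L_0$ and $z=(s,p)$, and we set

$$A_b[s]=\int_0^TL_b\,dt,\qquad C[s]=\int_0^Tc(s_t,y_t)\,dt .$$

Inference runs with $b=0$ from a fixed state $z_*=(s_*,p_*)$. Its cost is $C(\theta)$.

All functions are smooth in $(s,\dot s,\theta)$, with derivatives jointly continuous in these variables and $t$, except for jumps at finitely many fixed times. We assume that $\dot s\mapsto p$ is a diffeomorphism and that solutions $z_t$ exist on $[0,T]$.

### 2.2 A primer on sweeps and echoes

A *sweep* is a solution computed from a prescribed state at $t=0$ (forward) or at $t=T$ (backward). A reversible system performs a backward sweep by flipping its velocity and replaying the data in reverse. This is the bouncing-backward kick of [1, Proposition 2].

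Two solutions $s^-,s^+$ with nudges $b^-,b^+$ give the contrastive update

$$\Delta=\frac1\beta\int_0^T\big[\partial_\theta L_0(s^+_t,\dot s^+_t,\theta,t)-\partial_\theta L_0(s^-_t,\dot s^-_t,\theta,t)\big]dt,\qquad\beta=b^+-b^-. \tag{1}$$

A *bounce* is a forward sweep $s^-$ followed by a backward sweep $s^+$ with $z_T^+=z_T^-$. The PFVP is the bounce with $z^-_0=z_*$ and $(b^-,b^+)=(0,\beta)$. Its update $\Delta^{\rm PFVP}(\beta)$ tends to $\nabla C$ as $\beta\to0$ [1, Theorem 3].

**Toy example: three coupled oscillators.** We use the linear model of [1, Table 1], with a learnable symmetric $3\times3$ matrix $W$:

$$L_0=\tfrac12|\dot s|^2-\tfrac12s^\top Ws+x_ts_1,\qquad c=\tfrac12(s_1-y_t)^2,\qquad z_*=0. \tag{2}$$

Unit 1 is driven and observed, and units 2 and 3 are hidden. Matrices carry the Frobenius inner product.

## 3 Lagrangian EP: from infinitesimal to finite nudging

### 3.1 Arbitrary boundary conditions

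We identify $\Delta$ with the one-form $\Delta\cdot d\theta$. It is locally a gradient exactly when its curl $d\Delta$ vanishes. Our starting point is Hamilton's classical formula for the variation of the action (Appendix A).

**Lemma 1 (Boundary residuals at finite nudging).** *Along any smooth family of solutions,*

$$dA_b=\Big(\int_0^T\partial_\theta L_0\,dt\Big)\cdot d\theta+C[s]\,db+\big[p\cdot ds\big]_0^T. \tag{3}$$

*Consequently, for fixed nudges and any boundary conditions,*

$$\beta\,d\Delta=-\big[dp^+\wedge ds^+-dp^-\wedge ds^-\big]_0^T .$$

### 3.2 Instantiations

**Fixed endpoints.** In the Constant Boundary Position Value Problem of [1], every $ds^\pm$ vanishes at both ends. The update is the gradient of $(A_{b^+}-A_{b^-})/\beta$, as in static EP. However, the trained model is not causal.

**The PFVP.** The terms at $T$ cancel and $z_0^-$ is fixed, so

$$\beta\,d\Delta^{\rm PFVP}=dp_0^+\wedge ds_0^+ .$$

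The echo misses its starting point by $O(\beta)$. As $\theta$ goes round a loop, the circulation of the update equals the symplectic area enclosed by this miss, divided by $\beta$. The area is $O(\beta^2)$, so the infinitesimal theory does not see it. It still changes the outcome of training.

**Theorem 1 (Limit cycles at every small nudge).** *Consider the network (2), and let $W_*$ be tridiagonal with diagonal entries $2$ and adjacent entries $-1$. There are an input and a continuous target for which $W_*$ minimizes $C$ and the following holds.*

*Let $b_1,\dots,b_k$ be any distinct nonzero reals, and let $w_1,\dots,w_k$ sum to $1$. For all sufficiently small $\beta\neq0$, the learning flow*

$$W'=-\sum_jw_j\,\Delta^{\rm PFVP}(b_j\beta)$$

*has a nonconstant periodic orbit that attracts every solution starting near $W_*$.*

The theorem covers one-sided RHEL, centered RHEL and every Richardson extrapolation of them. The proof is in Appendix B.

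**Interpretation.** Rotating the two hidden units leaves the cost unchanged. The component of the update along this rotation is proportional to the angular momentum left in the hidden units when the echo ends. The weights therefore keep turning after the cost has settled.

**Comparison with previous work.** Finite nudges can make the overall parameter scale drift in static circuits [10]. Non-reciprocal response is another source of rotation in physical learning [11]. Here the network is reciprocal, and the rotation comes from the boundary condition.

## 4 Fewer than $d$ unknowns never suffice

### 4.1 Definition of a protocol

We now allow much more general schemes. Consider Lagrangians

$$L_0=\tfrac12e^{\zeta t}\dot s^\top M\dot s-V(s,t),$$

with fixed $M\succ0$ and $\zeta\geq0$. Potentials $V$, and smooth families of them, have the regularity of Section 2.1.

A *protocol with $r$ unknowns* does the following when given a potential $V$.

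1. It chooses a vector $m=m(V)\in\mathbb R^r$ in any way, for example by solving $r$ shooting equations.
2. It performs a fixed number of sweeps $s^1,\dots,s^k$, in fixed directions. Sweep $j$ uses the potential $V-N_j$. Its starting state and its nudging potential $N_j(s,t)$ are arbitrary functions of $m$ and of the entire earlier paths.
3. It chooses real weights $w_j(t)$ in any way.

On a family $V_\theta$, its update is

$$\Delta=-\sum_j\int_0^Tw_j(t)\,\partial_\theta V_\theta(s^j_t,t)\,dt. \tag{4}$$

We require the following regularity along every smooth family of potentials. The protocol is defined on an open set of parameters. On that set $m$ is smooth, and the weights are jointly continuous in the parameter and $t$. The starting states and nudging potentials are smooth in the parameter and in $m$, when $m$ is varied freely near its chosen value.

The protocol is *nontrivial* if the signed measure $\nu_{V,t}=\sum_jw_j(t)\delta_{s_t^j}$ is nonzero for some $V$ and $t$. Otherwise (4) always vanishes.

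The rules of Theorem 1 have $r=0$. So do chains of repeated bounces, nudges that replay a recorded error, and any fixed number of iterations of a shooting method.

### 4.2 The learning dynamics of a protocol

**Theorem 2 (Universality below $d$ unknowns).** *Take a nontrivial protocol with $r\le d$ unknowns. Let $f,g_i,h_i$ be any smooth functions on a closed ball of parameters. There is a smooth family $V_\theta$ on which the protocol is defined, $m$ is constant, and*

$$\Delta=\lambda(\theta)\Big(\nabla f+\sum_{i=1}^{d-r}g_i\nabla h_i\Big)\quad\text{with }\lambda>0\text{ continuous}. \tag{5}$$

*In particular, every smooth vector field on a ball in $\mathbb R^{d-r+1}$ is an update field of the protocol, up to a positive factor.*

With $d-1$ unknowns, learning can thus follow a limit cycle. This rules out gradient descent in any metric. With $d-2$ unknowns it can follow the Lorenz system.

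*Sketch of the proof.* We perturb the potential near one sweep during a short time window. This steers the position, velocity and action of that sweep, which gives $2d+1$ degrees of freedom. On them the update is proportional to a contact form. Holding $m$ fixed imposes at most $r$ constraints, and each constraint removes at most one of the $d$ conjugate pairs. Darboux's theorem then gives (5). Appendix C has the details.

**Consequence for training loops.** Suppose a loop carries $r$ numbers between updates, and $m(V)$ is the fixed point of their recursion. Since $m$ is constant on the family above, a loop started at that value keeps it. Its updates are then exactly (5), at any learning rate. So the theorem also bounds the memory of such a loop.

**Comparison with previous work.** Holomorphic EP [12] obtains exact gradients from a continuum of complex nudges, which is not a finite protocol. The nearest analogue of Theorem 2 that we know is the fact that no consistent explicit Runge–Kutta method is symplectic [13]. Here we also determine how implicit a scheme must be.

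## 5 From the PFVP to recoil boundary conditions

### 5.1 Definition

Perform a bounce with nudges $b^\pm=\pm\beta/2$ from a state $z^-_0=z$. Write $\Delta_\beta(\theta,z)$ for its update and $\varepsilon_\beta(\theta,z)=z_0^+-z$ for its miss. The *recoil condition* displaces the starting point against the miss:

$$z=z_*-P\,\varepsilon_\beta(\theta,z). \tag{6}$$

We consider two choices of $P$.

- **Momentum recoil.** $P=\Pi_r$ is the projection onto the first $r$ momenta, so there are $r$ unknowns. For $r=d$, the forward sweep starts at position $s_*$ and the backward sweep ends with $p_0^+=p_*$.
- **Midpoint recoil.** $P=\frac12I$, so there are $2d$ unknowns. The condition reads $\frac12(z_0^-+z_0^+)=z_*$.

Inference is still the causal run from $z_*$, and the learning rule is still (1).

### 5.2 Boundary residual cancellation at finite nudging

Define the surrogate

$$F_\beta(\theta)=\frac1\beta\Big(A_{\beta/2}[s^+]-A_{-\beta/2}[s^-]+p_*\cdot(s_0^+-s_0^-)\Big).$$

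**Theorem 3 (Recoil restores the gradient).**

**(1)** *For any $\beta\ne0$, along any smooth branch of solutions of (6) with $P=\Pi_r$,*

$$\Delta=\nabla F_\beta+\frac1\beta\sum_{i>r}(p^+_{0,i}-p_{*,i})\,\nabla s^+_{0,i}. \tag{7}$$

*For $P=\Pi_d$ and for $P=\frac12I$, we have $\Delta=\nabla F_\beta$.*

**(2)** *Let $\mathcal K$ be a closed ball of parameters. There is $\beta_0>0$ such that, for $|\beta|\le\beta_0$ and $\theta$ in a neighborhood of $\mathcal K$, the right side of (6) is a $\frac12$-contraction of the closed unit ball around $z_*$. Its fixed point $\hat z(\theta)$ is smooth, and at that point $\Delta=\nabla C+O(\beta)$.*

**(3)** *For $P=\Pi_d$ or $\frac12I$, write $s^{\pm}(b)$ for this solution at strength $b$. Then*

$$F_\beta=\frac1\beta\int_0^\beta\frac{C[s^+(b)]+C[s^-(b)]}2\,db. \tag{8}$$

*For $P=\frac12I$, we have $F_\beta=C+O(\beta^2)$ on $\mathcal K$, together with each $\theta$-derivative.*

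The sum in (7) has $d-r$ terms, exactly as in (5). Theorem 2 is therefore sharp for every $r$.

**Corollary 1.** *The least number of unknowns for which a nontrivial protocol is a gradient on every smooth family in its domain is exactly $d$.*

### 5.3 Practical computation

Equation (6) need not be solved at each step. One can perform a single bounce per update and keep the recoil:

$$\theta^{k+1}=\theta^k-\eta\,\Delta_\beta(\theta^k,z^k),\qquad z^{k+1}=z_*-P\,\varepsilon_\beta(\theta^k,z^k),\qquad z^0=z_*. \tag{9}$$

Each oscillator needs only its own miss, so this step is local.

**Theorem 4 (Convergence with two sweeps per update).** *Let $P=\Pi_d$ or $\frac12I$, let $0<|\beta|\le\beta_0$, and let $\eta>0$ be sufficiently small. While the iterates (9) lie in $\mathcal K$, the function*

$$\Psi(\theta,z)=F_\beta(\theta)+|z-\hat z(\theta)|^2$$

*does not increase. If they remain in $\mathcal K$, then the updates and $\nabla F_\beta(\theta^k)$ tend to zero. If, in addition, $L_0$ and $c$ are real analytic functions of $(s,\dot s,\theta,t,x,y)$, then $\theta^k$ converges to a critical point of $F_\beta$.*

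On the task of Theorem 1, $W_*$ lies on a nondegenerate circle of minimizers. For small $\beta$ and $\eta$, iterates started near $W_*$ stay near this circle, because $\Psi$ does not increase and $F_\beta$ is uniformly close to $C$. The loop (9) therefore converges on the task where all extrapolated echoes cycle.

| Rule | Sweeps per update | Unknowns | Bias | Gradient at finite $\beta$ |
|---|---|---|---|---|
| PFVP / RHEL | 2 | 0 | $O(\beta)$ | no |
| Centered RHEL | 3 | 0 | $O(\beta^2)$ | no |
| Any nontrivial protocol | finite | $<d$ | any | no |
| Momentum recoil | 2 | $d$ | $O(\beta)$ | yes |
| Midpoint recoil | 2 | $2d$ | $O(\beta^2)$ | yes |

*Table 1. For the recoil rules, sweeps are counted in the loop (9), and the last two columns refer to the solution of (6).*

For linear networks the surrogate is explicit, and it bounds the cost from above.

**Proposition 1.** *Consider (2) with any number of units. Let $e$ be the output error during inference. Let $G$ be the operator on $L^2[0,T]$ that maps a force on unit 1 to its displacement from rest. For midpoint recoil and $0<|\beta|\,\|G\|<2$,*

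$$F_\beta=\tfrac12\big\langle e,(I-\tfrac{\beta^2}4GG^*)^{-1}e\big\rangle\ \ge\ C .$$

**Comparison with previous work.** The mechanical ingredients are classical. The two gradient cases correspond to the mixed generating function of a symplectic map and to Poincaré's midpoint generating function [13, Chapter VI]. Two trajectories joined at the final time appear in the Schwinger–Keldysh formalism and in Galley's action principle [14]. Formula (8) and the nudges $\pm\beta/2$ extend the static construction of [3]. Carrying a state between updates follows persistent contrastive divergence [15]. Our contribution is to show that these boundary conditions make echo learning a convergent descent, and that their number of unknowns is optimal.

## 6 Discussions and Future Works

**Summary.** (a) At finite nudging, the echo update is in general not a gradient. Its curl is a symplectic area, and it can prevent convergence however small the nudge is.

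(b) Exactly $d$ unknowns restore the gradient. This is the number of unknowns in one shooting problem with fixed endpoints. The trade-off that the PFVP removes as $\beta\to0$ thus returns at finite $\beta$. For small nudges it can be paid with $d$ numbers of memory and no extra sweeps.

**Limitations and future directions.** First, $\beta_0$ depends on the sensitivity of the trajectories and can be very small over long horizons. Second, the loop (9) stores one recoil per training sequence. On fresh data, (6) must be iterated, and the $j$-th bounce gives $\nabla F_\beta$ up to $O(\beta^j)$. Third, the families in Theorem 2 are built against the protocol. Theorem 1 uses a standard model, but the cost is constant along its cycle. We have not measured how much circulation affects large networks. Finally, Theorem 2 does not cover averages over infinitely many randomized sweeps.

# Appendix

## A Proof of Lemma 1: boundary residuals

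Differentiating under the integral gives the first two terms of (3), together with $\int_0^T(\partial_sL_b\cdot ds+p\cdot d\dot s)\,dt$. Since $\partial_sL_b=\dot p$, this integrand is the time derivative of $p\cdot ds$. This proves (3). For the curl, subtract the identities for $s^+$ and $s^-$ at fixed nudges, and apply $d$. ∎

## B Proof of Theorem 1: limit cycles

Let $o=(1,0,0)^\top$. Let $\Omega$ be the skew matrix with $s^\top\Omega v=s_2v_3-s_3v_2$, so that $\Omega o=0$. The rotations $R=e^{\varphi\Omega}$ act by $W\mapsto RWR^\top$, with generator $\xi(W)=\Omega W-W\Omega$. They map each trajectory $s$ to $Rs$. Hence $C$ is invariant and $\Delta^{\rm PFVP}$ is equivariant.

**Step 1: the task.** Let $x_t=0$ for $t<T/2$ and $x_t=1$ afterwards. Let $s^0(W)$ be the free trajectory. Set $y=s^0_1(W_*)-e$, where $e$ is continuous and vanishes outside $(0,T/2)$. We choose $e$ in Step 4. Every free trajectory vanishes before $T/2$, so

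$$C(W)=\tfrac12\|e\|^2+\tfrac12\|s_1^0(W)-s_1^0(W_*)\|^2 .$$

Thus $W_*$ is a minimizer. The kernel of the Hessian at $W_*$ consists of the variations $\delta W$ that leave the output unchanged to first order.

The eigenvalues $\lambda_i$ of $W_*$ are positive and distinct, and its unit eigenvectors satisfy $v_i\cdot o\ne0$. The output velocity at time $T/2+t$ is

$$\sum_i(v_i\cdot o)^2\,\frac{\sin(\sqrt{\lambda_i}\,t)}{\sqrt{\lambda_i}}.$$

The six functions $\sin(\sqrt{\lambda_i}\,t)$ and $t\cos(\sqrt{\lambda_i}\,t)$ are linearly independent on any interval. So a variation in the kernel has $\delta\lambda_i=0$ and $\delta v_i\cdot o=0$.

Write $\delta v_i=Sv_i$ with $S$ skew. Then $So=0$, so $S$ is a multiple of $\Omega$. Also $\delta W=SW_*-W_*S$. The kernel is therefore spanned by $\xi(W_*)$.

**Step 2: an attracting circle.** We use the standard reduction near a group orbit [16]. Since $W_*o=(2,-1,0)^\top$, only the identity rotation fixes $W_*$. So $(\varphi,n)\mapsto R(W_*+n)R^\top$, with $n\perp\xi(W_*)$, gives coordinates near the orbit of $W_*$.

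The integral in (1) is smooth and vanishes at $\beta=0$. Hence the learning field extends smoothly to $\beta=0$, where it equals $-\nabla C$. By equivariance, $n'$ and $\varphi'$ depend only on $(n,\beta)$.

At $\beta=0$, the point $n=0$ is an equilibrium of the equation for $n$. Its linearization is minus the Hessian restricted to $\xi(W_*)^\perp$, which is negative definite. This hyperbolic sink persists for small $\beta$ at a point $n_\beta\to0$, with a basin containing a fixed neighborhood of $0$.

The circle $n=n_\beta$ is therefore invariant and attracting, and $\varphi'$ is constant on it. It remains to show that the field does not vanish there.

**Step 3: the angular momentum of the miss.** Along any sweep, $\ddot s+Ws$ is parallel to $o$. Since $\partial_WL_0=-\frac12ss^\top$,

$$\langle\partial_WL_0,\xi\rangle=-s^\top\Omega Ws=s^\top\Omega\ddot s=\frac d{dt}\big(s^\top\Omega\dot s\big).$$

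The two sweeps agree at $T$, and the free one starts at rest. Therefore

$$\beta\,\langle\Delta^{\rm PFVP},\xi\rangle=-(s_0^+)^\top\Omega\,\dot s_0^+ .$$

Let $e^W=s_1^0(W)-y$, so that $e^{W_*}=e$. Define the impulse response

$$g(t)=\sum_{l\ge0}\frac{t^{2l+1}}{(2l+1)!}\,(\beta oo^\top-W)^l\,o .$$

The difference $\delta=s^+-s^0$ solves $\ddot\delta=(\beta oo^\top-W)\delta+\beta e^Wo$, with zero data at $T$. Hence $\delta_t=\beta\int_t^Tg(u-t)\,e^W_u\,du$. This gives

$$\langle\Delta^{\rm PFVP}(\beta),\xi\rangle=\beta J(\beta,W),\qquad J=\langle g_2,e^W\rangle\langle\dot g_3,e^W\rangle-\langle g_3,e^W\rangle\langle\dot g_2,e^W\rangle,$$

where the brackets in $J$ are $L^2$ products. The function $J$ is jointly analytic. Write $J=\sum_a\beta^aJ_a(W)$.

**Step 4: choosing $e$.** Each $J_a(W_*)$ is a continuous quadratic form in $e$. We show that none is identically zero. Letting $e$ approach a point mass, it suffices to show that the coefficient of $\beta^a$ in $g_2\dot g_3-g_3\dot g_2$ is nonzero for small $t>0$.

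Expand $(\beta oo^\top-W_*)^lo$ into products. A product has a nonzero second entry only if its leftmost factor is $-W_*$. It has a nonzero third entry only if its two leftmost factors are $-W_*$. So the coefficients of $\beta^a$ in $g_2$ and $g_3$ have leading terms $t^{2a+3}/(2a+3)!$ and $t^{2a+5}/(2a+5)!$.

With $N=2a+8$, the coefficient we want is

$$t^{N-1}\sum_{\substack{3\le i\le N-5\\ i\text{ odd}}}\frac{N-2i}{i!\,(N-i)!}+O(t^{N+1})=\frac{N-6}{3!\,(N-3)!}\,t^{N-1}+O(t^{N+1}).$$

The equality holds because the terms $i$ and $N-i$ cancel for $5\le i\le N-5$. The result is nonzero for small $t>0$.

The zero set of a nonzero continuous quadratic form is closed and nowhere dense. By Baire's theorem, we can fix $e$ with $J_a(W_*)\neq0$ for all $a$.

**Step 5: conclusion.** Put $\mu_a=\sum_jw_jb_j^{a+1}$. The $b_j$ are distinct and nonzero, so some $\mu_a$ is nonzero by the Vandermonde determinant. Take the least such $a$. At $W=W_*+n_\beta$,

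$$\sum_jw_j\langle\Delta^{\rm PFVP}(b_j\beta),\xi\rangle=\beta^{a+1}\big(\mu_aJ_a(W_*)+o(1)\big).$$

This is nonzero for small $\beta\ne0$, so the circle is a nonconstant periodic orbit. ∎

## C Proof of Theorem 2: universality

Write $\mathcal Ds=\frac d{dt}(e^{\zeta t}M\dot s)$. Sweep $j$ solves $\mathcal Ds+\nabla(V-N_j)=0$.

**Step 1: isolating a sweep.** Consider the pairs $(V,t)$ with $0<t<T$ and $\nu_{V,t}\ne0$. They exist by nontriviality and continuity. Choose one, $(V,t_\circ)$, that maximizes the number of distinct points among $s^1_t,\dots,s^k_t$.

Pick one of these points that has nonzero mass, and let $\mathcal J$ be the set of sweeps located there. Choose a smooth cutoff $\chi$ that equals $1$ on an open ball $B$ around this point, and whose support avoids the other points.

Whenever the positions and weights of the protocol are close enough to those at $(V,t_\circ)$, the following hold:

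- the sweeps in $\mathcal J$ lie in $B$, and the others lie outside $\operatorname{supp}\chi$;
- the total weight $\bar w=\sum_{j\in\mathcal J}w_j$ keeps its nonzero sign;
- points that were distinct remain distinct.

In that case the measure is still nonzero. By maximality, the sweeps in $\mathcal J$ still coincide.

Choose a short closed interval $I$ around $t_\circ$, with $\zeta|I|<4$. By uniform continuity, these conclusions hold throughout $I$ for all sufficiently small perturbations of $V$ in any given smooth family.

**Step 2: the perturbation.** Let $j=\min\mathcal J$. Let $t_0$ be the endpoint at which sweep $j$ enters $I$, and put $\tau=t-t_0$.

For $n\in\mathbb R^r$ near $m(V)$, run the sweeps on $V$ with the unknowns set to $n$. Let $\bar s$ be sweep $j$ and let $\Phi=V-N_j$. Both depend smoothly on $n$. During $I$, the path $\bar s$ lies in $B$ and the earlier sweeps avoid $\operatorname{supp}\chi$.

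For small $u=(u_0,u_1,u_2)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, define on $I$

$$\delta=\tau^2u_1+\tau^3u_2,\qquad\sigma=\bar s+\delta,\qquad\kappa=\tfrac12\tfrac d{dt}\big(e^{\zeta t}\tau^4\big),$$

$$\phi=\mathcal D\sigma+\nabla\Phi(\sigma),\qquad\psi=\Phi(\sigma)-\Phi(\bar s)+\mathcal D\bar s\cdot\delta+\tfrac12\mathcal D\delta\cdot\delta+\kappa u_0 .$$

Then set

$$U^{u,n}(s,t)=\mathbf 1_I(t)\,\chi(s)\,\big[\phi\cdot(s-\sigma)+\psi\big].$$

This is a smooth family, and $U^{0,n}=0$ for every $n$.

Now run the sweeps on $V-U^{u,n}$ with the unknowns set to $n$. By induction and uniqueness of solutions, the sweeps before $j$ are unchanged, because they avoid the support of $U$. Sweep $j$ therefore has the same starting state and nudge as before, and it follows $\bar s$ until $t_0$.

On $I$ it follows $\sigma$. Indeed, $\sigma$ stays in $B$, solves $\mathcal D\sigma+\nabla\Phi(\sigma)-\phi=0$, and agrees with $\bar s$ in position and velocity at $t_0$.

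Differentiate $U$ in $u$ at fixed $(s,t,n)$, and then set $s=\sigma$. This gives

$$\begin{aligned}d_uU&=d\psi-\phi\cdot d\delta\\&=\tfrac12\big(\delta\cdot\mathcal D\,d\delta-\mathcal D\delta\cdot d\delta\big)+\kappa\,du_0\\&=\tfrac12\tfrac d{dt}\Big[e^{\zeta t}\big(\delta\cdot M\,d\dot\delta-\dot\delta\cdot M\,d\delta\big)\Big]+\kappa\,du_0 .\end{aligned}$$

The expression in round brackets on the last line equals $\tau^4(u_1\cdot Mdu_2-u_2\cdot Mdu_1)$. Hence

$$d_uU=\kappa\,\alpha,\qquad\alpha=du_0+u_1\cdot Mdu_2-u_2\cdot Mdu_1. \tag{10}$$

The form $\alpha$ is a contact form: $d\alpha=2\sum_{i,l}M_{il}\,du_{1,i}\wedge du_{2,l}$ is nondegenerate on the $2d$-dimensional space $\ker\alpha$.

**Step 3: freezing the unknowns.** The protocol itself chooses $m(V-U^{u,n})$. This is smooth in $(u,n)$ and independent of $n$ at $u=0$. By the implicit function theorem, the equation $m(V-U^{u,n})=n$ has a smooth solution $n=\hat n(u)$ for small $u$.

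Take a point of this neighborhood where $d\hat n$ has maximal rank. By the constant rank theorem, the level set of $\hat n$ through that point is locally a submanifold $\Sigma$ of codimension at most $r$.

On $\Sigma$ the value of $n$ is constant, and it is the protocol's own choice. So Step 2 describes the actual sweeps. During $I$, the sweeps in $\mathcal J$ equal $\sigma$ and the others do not meet $U$. By (4) and (10),

$$\Delta=\Big(\int_I\bar w\,\kappa\,dt\Big)\,\alpha|_\Sigma .$$

Both $\bar w$ and $\kappa=\frac12e^{\zeta t}\tau^3(4+\zeta\tau)$ have constant nonzero sign in the interior of $I$. The prefactor is thus continuous and has a constant sign $\varsigma=\pm1$.

**Step 4: the remaining conjugate pairs.** Suppose $\alpha|_\Sigma$ vanished identically. Then so would $d\alpha|_\Sigma$, and $T\Sigma$ would be an isotropic subspace of $\ker\alpha$. This would force $\dim\Sigma\le d$, whereas $\dim\Sigma\geq 2d+1-r>d$.

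Choose a point where $\alpha|_\Sigma\neq0$. There $T\Sigma\cap\ker\alpha$ has codimension at most $r$ in $\ker\alpha$. Restricting a skew form to a hyperplane lowers its rank by at most $2$. So this intersection contains a symplectic subspace of dimension $2\ell$, where $\ell=d-r$.

Choose a submanifold of $\Sigma$ whose tangent space at this point is spanned by that subspace and one vector outside $\ker\alpha$. Near the point, $\alpha$ restricts to a contact form on it.

Darboux's theorem [17, Theorem 2.5.1] states that, around any point of a $(2\ell+1)$-manifold, a contact form equals $dZ+\sum_{i\le\ell}Y_i\,dX_i$ in suitable centered coordinates. For small $\epsilon$, map the parameter ball into this chart by

$$Z=\varsigma\epsilon^2f,\qquad X_i=\epsilon h_i,\qquad Y_i=\varsigma\epsilon g_i .$$

The pullback of $\alpha$ is $\varsigma\epsilon^2(df+\sum_ig_i\,dh_i)$. This proves (5).

Finally, let $v$ be a vector field on a ball centered at $0$ in $\mathbb R^{\ell+1}$. Let $f$ be the primitive of $v_{\ell+1}$ in the last coordinate that vanishes where $\theta_{\ell+1}=0$. Take $h_i=\theta_i$ and $g_i=v_i-\partial_if$ for $i\le\ell$. Then $v=\nabla f+\sum_ig_i\nabla h_i$. ∎

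## D Proofs of Theorem 3 and Proposition 1: recoil

**Part (1).** Apply (3) to both sweeps, allowing $\beta$ to vary. The terms at $T$ cancel, which leaves

$$d(\beta F_\beta)=\beta\Delta\cdot d\theta+\tfrac12\big(C[s^+]+C[s^-]\big)d\beta-(p_0^+-p_*)\cdot ds_0^++(p_0^--p_*)\cdot ds_0^- . \tag{11}$$

For $P=\Pi_r$, condition (6) gives $s_0^-=s_*$, and $p^+_{0,i}=p_{*,i}$ for $i\le r$. This proves (7). For $P=\frac12I$, it gives $p_0^+-p_*=-(p_0^--p_*)$ and $ds_0^+=-ds_0^-$. The last two terms of (11) then cancel.

**Part (2).** At $\beta=0$ the backward sweep retraces the forward one. Hence $\varepsilon_\beta$ and its derivatives in $(\theta,z)$ are $O(\beta)$ on compact sets, and $\Delta_\beta(\theta,z)$ extends smoothly to $\beta=0$. This gives the contraction, and $\hat z=z_*+O(\beta)$. The implicit function theorem makes $\hat z$ smooth in $(\theta,\beta)$. We prove the estimate on $\Delta$ below.

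**Part (3).** For $P=\Pi_d$ or $\frac12I$, equation (11) has no boundary terms, and $\beta F_\beta$ vanishes at $\beta=0$. Integrating in $\beta$ gives (8).

The integrand of (8) is smooth and equals $C(\theta)$ at $b=0$, so $\Delta=\nabla F_\beta=\nabla C+O(\beta)$. Changing $P$ changes $\hat z$, and hence $\Delta$, by $O(\beta)$. This completes Part (2).

For $P=\frac12I$, exchanging the two sweeps turns the solution for $b$ into a solution for $-b$. By uniqueness, the integrand of (8) is even in $b$. Its linear term therefore vanishes, and $F_\beta=C+O(\beta^2)$ with each $\theta$-derivative. ∎

**Proposition 1.** Put $\bar s=\frac12(s^++s^-)$, $\delta=s^+-s^-$ and $\bar e=\bar s_1-y$. The midpoint problem is equivalent to

$$\ddot{\bar s}+W\bar s=\big(x+\tfrac\beta4\delta_1\big)o,\qquad\ddot\delta+W\delta=\beta\bar e\,o,$$

with zero initial data for $\bar s$ and zero final data for $\delta$. Thus $\bar e=e+\frac\beta4G\delta_1$ and $\delta_1=\beta G^*\bar e$. With $H=\frac14GG^*$, the unique solution has $\bar e=(I-\beta^2H)^{-1}e$. Therefore

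$$\tfrac12\big(C[s^+]+C[s^-]\big)=\tfrac12\|\bar e\|^2+\tfrac18\|\delta_1\|^2=\tfrac12\big\langle e,(I+\beta^2H)(I-\beta^2H)^{-2}e\big\rangle .$$

The right side is the $\beta$-derivative of $\frac\beta2\langle e,(I-\beta^2H)^{-1}e\rangle$. Integrating (11) gives the formula. The inequality follows from $0\preceq\beta^2H\prec I$. ∎

## E Proof of Theorem 4: convergence

By Theorem 3(2), $z^k$ stays in the closed unit ball around $z_*$. Let $\Lambda\ge1$ be a Lipschitz constant for $\nabla F_\beta$, $\hat z$ and $\Delta_\beta$ on the compact sets concerned.

Write $D_k=\Delta_\beta(\theta^k,z^k)$ and $\rho_k=|z^k-\hat z(\theta^k)|$. Theorem 3(1) gives $|D_k-\nabla F_\beta(\theta^k)|\le\Lambda\rho_k$. It follows that

$$\nabla F_\beta(\theta^k)\cdot D_k\ge\tfrac12|D_k|^2-\tfrac12\Lambda^2\rho_k^2 .$$

Hence

$$F_\beta(\theta^{k+1})\le F_\beta(\theta^k)-\tfrac\eta2|D_k|^2+\tfrac\eta2\Lambda^2\rho_k^2+\tfrac\Lambda2\eta^2|D_k|^2 .$$

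The contraction gives $\rho_{k+1}\le\frac12\rho_k+\Lambda\eta|D_k|$, and so

$$\rho_{k+1}^2\le\tfrac12\rho_k^2+2\Lambda^2\eta^2|D_k|^2 .$$

For $\eta\le1/(10\Lambda^2)$, adding the last two inequalities yields

$$\Psi_{k+1}\le\Psi_k-\tfrac\eta4|D_k|^2-\tfrac14\rho_k^2. \tag{12}$$

If the iterates remain in $\mathcal K$, then $\Psi_k$ decreases to a finite limit $\Psi_\infty$. So $D_k$, $\rho_k$ and $\nabla F_\beta(\theta^k)$ tend to zero.

In the analytic case the sweeps, $\hat z$ and $\Psi$ are analytic in $(\theta,z)$. We finish with the standard argument of [18]. Let $X$ be an accumulation point of $X^k=(\theta^k,z^k)$. Łojasiewicz's inequality provides $\vartheta\in(0,1)$ and $K>0$ such that

$$|\Psi-\Psi_\infty|^{1-\vartheta}\le K|\nabla\Psi|\quad\text{near }X .$$

If $\Psi_k=\Psi_\infty$ for some $k$, then (12) makes the sequence stationary. Suppose not. Both $|\nabla\Psi(X^k)|$ and $|X^{k+1}-X^k|$ are bounded by a constant times $|D_k|+\rho_k$. By (12) and the concavity of $a\mapsto a^\vartheta$, there is then a constant $K'$ such that

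$$|X^{k+1}-X^k|\le K'\big[(\Psi_k-\Psi_\infty)^\vartheta-(\Psi_{k+1}-\Psi_\infty)^\vartheta\big]$$

whenever $X^k$ is near $X$. Start from a late iterate close to $X$ and sum this bound. The sequence stays near $X$ and has finite length, so it converges. Its limit satisfies $\nabla F_\beta=0$. ∎
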